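# Error Moments of Distributed Tracking over Noisy Links: Sobolev Bounds and a Critical Moment on Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a network of $n$ sensors in which one sensor observes a scalar parameter moving at speed at most $\delta$. The others learn it only from their neighbors' current estimates, received over links that are active with probability $p$ and add Gaussian noise of variance $\sigma^2$. For connected undirected networks of bounded degree and each $q\ge2$, we prove that every protocol, linear or not, has worst-case $L^q$ tracking error at least of order $(\delta\sigma^2R_q/p)^{1/3}$. Here $R_q$ is the best constant in a discrete Sobolev inequality with exponent $q/2$. For slow drift, a protocol with shared randomness attains this bound within a factor $O((\ln n)^{2/3})$. Under the same conditions, the error on $k$-dimensional periodic grids with side a power of two can be kept independent of the grid size if and only if $q<2k$. On trees of depth $D$, the optimal root-mean-square error then has exact order $(\delta\sigma^2(1+\ln D)/p)^{1/3}$.**

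***Index Terms*—Distributed tracking, consensus, noisy links, randomized topology, minimax lower bounds, Sobolev inequality, strong data processing.**

## I. Introduction

Consensus algorithms let a network follow a moving parameter that most of its sensors cannot observe. Their behavior under link failures and channel noise has been analyzed for many particular recursions [1], [2]. Granichin, Erofeeva, Ivanskiy, and Jiang [3] combine simultaneous perturbation stochastic approximation (SPSA) with local voting. In their model the drift is only assumed to be bounded, the topology is randomized to meet a cost constraint, and a sensor receives noisy copies of its neighbors' current estimates.

The last feature limits every algorithm. Since the estimate is also the transmitted signal, a sensor can make itself heard better only by making its estimate worse. A similar conflict underlies Witsenhausen's example [4]. The accuracy requirement thus acts as a power constraint, and the moment used to measure the error decides how much a short, strong signal costs.

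Known scaling laws for noisy consensus and relative estimation concern the variance of linear rules. They are expressed through lattice dimension or effective resistance [5]–[7]. For arbitrary rules, the speed of a bit along a chain was studied in [8]–[11]. Strong data processing gives percolation bounds on general networks [12]–[14], but its linear form needs links with contraction coefficient below one. For a Gaussian link with a moment constraint, this coefficient equals one.

The closest results are due to Polyanskiy and Wu. They give nonlinear data-processing recursions in [13]. In [15] they show that a one-way Gaussian chain needs expected energy per relay logarithmic in its length. A single two-way Gaussian link under expected-power constraints is treated in [16]. To our knowledge, the dependence on a general interactive network has not been determined under moment constraints.

*Contributions.* We study the communication model of [3] with a scalar parameter, one informed sensor, Gaussian links, and an undirected graph of bounded degree. The lower bounds hold for all protocols and all drift rates. The upper bounds require slow drift, known model parameters, and a shared random seed.

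We show that a Sobolev constant gives the optimal $L^q$ error up to a factor $O((\ln n)^{2/3})$. This constant passes from the inverse minimum cut at $q=2$ to graph distance as $q\to\infty$. For $q>2$ it can exceed the cut bound by a power of $n$. At $q=2$ we prove a finer bound, which carries the logarithmic obstruction of [15] over to networks with unrestricted two-way interaction and is tight on trees. Together these results locate the critical moment on periodic grids. They also show that the error bound in [3] cannot hold as stated.

Section II introduces the network quantities and Section III states the problem. Section IV presents the algorithm and the main theorems, and Section V applies them to grids.

## II. Preliminaries

Fix $q\ge2$ and put $s=q/2$. For a random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. For $0<x\le1$ put $\lambda(x)=1+\ln(1/x)$.

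### A. Graph Quantities

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected undirected graph on $\mathcal N=\{1,\dots,n\}$, $n\ge2$, with maximum degree $\Delta$. Let $D$ be the largest hop distance from vertex 1. The positive constants $c,C$ depend only on $q$ and $\Delta$ and may change from line to line.

For $h:\mathcal N\to\mathbb R$ and $e=\{i,j\}$, write $|\nabla_eh|=|h(i)-h(j)|$ and $\|\nabla h\|_s^s=\sum_e|\nabla_eh|^s$.

*Definition 1.* The *Sobolev constant* $R_q$ is the least number such that
$$\max_i|h(i)-h(1)|\le R_q\|\nabla h\|_{s}\quad\text{for all }h.\tag{1}$$

Thus $1/R_2$ is the size of a minimum cut, $R_4^2$ is the largest effective resistance from vertex 1, and $R_q\to D$ as $q\to\infty$. The indicator of a vertex shows that $R_q\ge1/\Delta$.

We also use
$$R_{\log}=\max_{v\ne1}\ \max_h\Big(\sum_e\frac{|\nabla_eh|}{\lambda(|\nabla_eh|)}\Big)^{-1},\tag{2}$$
where $h:\mathcal N\to[0,1]$, $h(1)=1$, $h(v)=0$, and edges with zero gradient are omitted. Since $\lambda\ge1$ and truncation does not increase gradients, $R_{\log}\ge R_2$.

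### B. Network Topology Constraints

Each edge carries two directed links. At time $t$ a random set $\mathcal E_t$ of links is active, and each link belongs to it with probability $p>0$. With unit link costs, the constraint of [3] bounds the expected maximum in-degree by $Q$. It forces $p\le\min(1,Q/\Delta)$, and switching all links together attains this value.

## III. Distributed Tracking

### A. Drifting Minimum

A trajectory is *admissible* if $\theta_0=0$ and $|\theta_t-\theta_{t-1}|\le\delta$ for all $t$. Sensor 1 is *informed*: at time $t$ it knows $\theta_0,\dots,\theta_t$. The other sensors have no informative measurements.

### B. Communication Network

At time $t$ each sensor $j$ outputs an estimate $\widehat\theta^j_t$. Then $\mathcal E_t$ is drawn, and for every $(j,i)\in\mathcal E_t$ sensor $i$ receives
$$\tilde\theta^{i,j}_t=\widehat\theta^j_t+w^{i,j}_t.\tag{3}$$

A *protocol* specifies $\widehat\theta^i_t$ as a measurable function of a shared random seed, the sets $\mathcal E_0,\dots,\mathcal E_{t-1}$, and the messages received by $i$ before time $t$. Sensor 1 may also use $\theta_0,\dots,\theta_t$. These functions may depend on $i$, $t$, and all model parameters.

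*Definition 2.* The *minimax error* and its normalized cube are
$$L_q=\inf_{\text{protocols}}\ \sup_{\theta\text{ admissible}}\ \max_i\ \limsup_{t\to\infty}\|\widehat\theta^i_t-\theta_t\|_q,\qquad K_q=\frac{pL_q^3}{\delta\sigma^2},$$
where $\sigma^2$ is the variance of the link noise.

### C. Example

In the setting of [3], take $f^1_t(x)=(x-\theta_t)^2/2$ and $f^i_t\equiv0$ for $i\ne1$. These convex functions have the common minimizer $\theta_t$, and their sum is strongly convex. An informed sensor can simulate its measurements, so our lower bounds apply to this instance.

The upper bounds apply as well. Suppose the observation errors within each pair of measurements differ by at most $c_v$. Sensor 1 measures at $x_{m-1}-\beta$ and $x_{m-1}+\beta$ at times $2m-1$ and $2m$, and sets $x_m=x_{m-1}-(y_{2m}-y_{2m-1})/(2\beta)$, with $x_0=0$. For $\bar\theta_m=(\theta_{2m-1}+\theta_{2m})/2$, expanding the squares gives
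$$|x_m-\bar\theta_m|\le\frac{\delta|x_{m-1}-\bar\theta_m|+c_v}{2\beta}.$$
If $\beta\ge\max(\delta,c_v/\delta)$, then $|x_m-\bar\theta_m|\le3\delta$ by induction. Hence sensor 1 always knows $\theta_t$ within $5\delta$, which suffices for the algorithm below.

## IV. Main Result

The proofs are given in the Appendix.

### A. Scheduled Relay Algorithm

A *schedule* is a spanning tree rooted at sensor 1 with edge durations $\tau_e\in[n^{-5},1]$ whose sum along every path from the root is at most 1. The *load* of a tree edge is $\tau_e^{1-s}\lambda(\tau_e)^s$. Other edges have load zero. A random schedule has *level* $\Lambda\ge1$ if every edge has expected load at most $\Lambda^s$.

Fix a random schedule of level $\Lambda$. For a sensor $j$ with children, let $\tau_j$ be the smallest duration of an edge to a child. Put
$$T=\Big\lceil\Big(\frac{\Lambda\sigma^2}{p\delta^2}\Big)^{1/3}\Big\rceil,\quad \rho=\delta T,\quad b_j=\lceil64q\lambda(\tau_j)\rceil,\quad A_j=\Big(\frac{3b_j}{\Lambda\tau_j}\Big)^{1/2}.$$
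Let $[x]=\rho\lfloor x/\rho+1/2\rfloor$ denote rounding to $\rho\mathbb Z$.

The seed selects the schedule and an independent uniform offset in $\{0,\dots,2T-1\}$. All estimates are zero before the offset. After it, time is divided into epochs $m=1,2,\dots$ of length $2T$. In the second half of each epoch, every sensor $j$ with children owns a *slot* of $\lfloor\tau_jT\rfloor$ instants. The root's slot opens this half, and each other slot begins when the parent's slot ends.

Sensor $j$ stores values $z^j_m\in\rho\mathbb Z$, with $z^j_0=0$. During epoch $m$ it outputs
$$\widehat\theta^j_t=\begin{cases}z^j_{m-1}+A_j(z^j_m-z^j_{m-1})&\text{in its slot},\\ z^j_{m-1}&\text{otherwise}.\end{cases}\tag{4}$$
The root takes for $z^1_m$ a lattice point within $\rho$ of the parameter at the start of the epoch.

A child $i$ of $j$ forms the average $Y_m$ of the messages from $j$ in the first half of the epoch, and their average $Y'_m$ in the slot of $j$. When that slot ends, it computes
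$$u_m=\Big[\frac{Y'_m-Y_m}{A_j}\Big],\qquad z^i_m=\Big[\frac1{b_j}\sum_{l=m-b_j+1}^m(Y_l+u_l+\dots+u_m)\Big].\tag{5}$$
It *skips* the update and keeps $z^i_m=z^i_{m-1}$ if $m<b_j$, or if one of the $2b_j$ averages involved has fewer than half of its expected number of messages.

Short slots reduce delay but require a large overshoot in (4). The random tree and offset spread this cost over sensors and time. Rounding keeps the noise from accumulating along a path.

### B. Main Assumptions

1: The graph $\mathcal G$ is connected and undirected, and sensor 1 is the only informed sensor.

2: The sets $\mathcal E_t$ are i.i.d., and each link is active with probability $p$. Links may be dependent within one instant.

3: The noises $w^{i,j}_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. The noises, link sets, and seed are mutually independent.

4: The trajectory is deterministic and admissible, with $\delta>0$.

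5 (for upper bounds only): The drift is slow: $\delta\le p\sigma n^{-C_0}$, where $C_0$ is a sufficiently large constant depending only on $q$.

### C. Analysis of the Tracking Accuracy

*Theorem 1:* Let $q\ge2$. Under Assumptions 1–4,
$$L_q\ge c\Big(\frac{\delta\sigma^2R_q}{p}\Big)^{1/3}.\tag{6}$$
If Assumption 5 also holds, algorithm (4)–(5) with a suitable random schedule gives
$$L_q\le C\Big(\frac{\delta\sigma^2R_q\ln^2n}{p}\Big)^{1/3}.\tag{7}$$

For $q=2$, (6) is only a cut bound. It can be strengthened as follows.

*Theorem 2:* Under Assumptions 1–4, $K_2\ge10^{-4}R_{\log}$. If Assumption 5 also holds, then $K_2\le C(1+\ln D)$. In particular, under Assumptions 1–5 every tree satisfies
$$10^{-4}(1+\ln D)\le K_2\le C(1+\ln D).\tag{8}$$

*Remarks.* 1. Every tree has $R_2=1$. So at $q=2$ the factor $\ln^2n$ in (7) cannot be replaced by $o(\ln n)$.

2. The proofs of the lower bounds use only that each link is active with probability at most $p$. They therefore cover directed and nonuniform topologies supported on $\mathcal G$. Under the cost constraint with unit costs, one may take $p=\min(1,Q)$.

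3. Theorem 1 of [3] is incompatible with (6). Take the example of Section III-C with $n=2$, both links always active with weight one, $Q=1$, and no observation noise. Use perturbations $\pm1$, the identity kernel, and $\beta_k^\pm=1/2$. For $\delta\le1$ the assumptions of [3] hold with $M=1$, $g_0=3$, $g_1=2$, $g_2=0$. For small $\delta$, the choice $\alpha=\delta^2$, $\gamma=1/\delta$ satisfies its step-size conditions. In the notation of [3], $\mu=4/\delta+O(1)$ and $h,l=O(1)$, so its bound (13) is $O(\delta^{1/2})$. By (6), no protocol has error $o(\delta^{1/3})$. The restriction to even times in [3] is immaterial, because its odd-time estimates repeat the preceding ones. The difficulty lies in inequality (16) of [3], which treats the Laplacian as contracting every error vector although it annihilates constant ones.

## V. Grid Networks

On grids, the boundary between bounded and growing error can be found exactly.

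*Theorem 3:* Let $\mathcal G$ be the periodic grid $(\mathbb Z/N\mathbb Z)^k$, where $k\ge1$ and $N\ge4$ is a power of two. Let $q\ge2$. Under Assumptions 1–5, the following bounds hold with constants depending only on $q$ and $k$.

| Case | Lower bound on $K_q$ | Upper bound on $K_q$ |
|---|---|---|
| $q<2k$ | $c$ | $C$ |
| $q=2k$, $k=1$ | $c\ln N$ | $C\ln N$ |
| $q=2k$, $k\ge2$ | $c(\ln N)^{1-1/k}$ | $C\ln^2N$ |
| $q>2k$ | $cN^{1-2k/q}$ | $CN^{1-2k/q}\ln N$ |

Hence $K_q$ stays bounded as $N\to\infty$ if and only if $q<2k$.

For example, under slow drift a planar grid can achieve the mean-square accuracy of a single link up to a constant. No protocol can do the same for the fourth moment.

## VI. Conclusion

When sensors communicate through their estimates, the cost of network size depends on the moment used to measure the error. For undirected bounded-degree Gaussian networks with one informed sensor and slow drift, a Sobolev constant describes this cost up to logarithms. The order is exact for the mean square on trees and rings, and for all subcritical moments on the grids of Theorem 3. The remaining logarithmic gaps are not settled here.

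## Appendix

### A. Two Auxiliary Lemmas

*Lemma 1:* Suppose a protocol has error strictly below $L$ in the sense of Definition 2. There are a time $t_0$ and admissible trajectories $\theta^\pm$ that agree up to $t_0$ and satisfy
$$\theta^\pm_t=\theta_{t_0}\pm\delta(t-t_0),\qquad t\ge t_0,$$
on which all sensors have $L^q$ error at most $L$ at all times $t\ge t_0$. With $H=\lceil4L/\delta\rceil$ and $t_1=t_0+H$,
$$H\le5L/\delta,\qquad\|\widehat\theta^j_t-\theta_{t_0}\|_q\le5L\quad(t_0\le t<t_1).\tag{9}$$

*Proof.* Otherwise every finite admissible path can be extended to one on which some error exceeds $L$ at or after the end of the original path. Repeat this indefinitely, adding at least one step each time. By causality, later extensions do not change earlier errors. Some sensor then has error above $L$ infinitely often on one admissible trajectory, a contradiction.

An uninformed sensor's estimate at time $t_0+1$ has the same law on both trajectories, whose values then differ by $2\delta$. Hence $L\ge\delta$, which gives the first part of (9). The second follows from $\delta(H-1)\le4L$. □

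*Lemma 2:* Let $B$ be binary, let $w\sim N(0,\sigma^2)$ be independent of $(B,X,Z)$, and let $\|X\|_q\le M$. For $\kappa>0$ and $\eta=\min(1,2\kappa^2/\sigma^2)$,
$$I(B;Z,X+w)\le(1-\eta)I(B;Z)+\eta I(B;Z,X)+\frac{M^q\kappa^{2-q}}{\sigma^2}.\tag{10}$$

*Proof.* For $\eta=1$ this is data processing, even without the last term. Assume $\eta<1$. Let $Y_\gamma=\sqrt\gamma X+w/\sigma$. For square-integrable $X$, the identity of [17] states that
$$I(X;Y_g)=\tfrac12\int_0^g\mathbb E(X-\mathbb E[X|Y_\gamma])^2\,d\gamma.$$
Apply it conditionally on $Z$ and on $(Z,B)$, and subtract:
$$I(B;X+w\,|\,Z)=\tfrac12\int_0^{\sigma^{-2}}\mathbb E(\Pi_\gamma X)^2\,d\gamma,$$
where $\Pi_\gamma=\mathbb E[\,\cdot\,|Y_\gamma,Z,B]-\mathbb E[\,\cdot\,|Y_\gamma,Z]$ is an orthogonal projection.

Write $X=X'+X''$ with $X'=X\mathbf 1\{|X|\le\kappa\}$. By Pinsker's inequality,
$$\mathbb E(\Pi_\gamma X')^2\le2\kappa^2I(B;X|Y_\gamma,Z)\le2\kappa^2I(B;X|Z).$$
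The last step holds because $B$ and $Y_\gamma$ are independent given $(X,Z)$. Also $\mathbb E(\Pi_\gamma X'')^2\le\mathbb E(X'')^2\le M^q\kappa^{2-q}$. Use $(a+b)^2\le2a^2+2b^2$ and add $I(B;Z)$. □

### B. Lower Bound in Theorem 1

The case $q=2$ follows from Part C and $R_{\log}\ge R_2$. Let $s>1$. We use the peeling argument of [12], [13], with thresholds chosen from a nonlinear potential. A related use of resistance to bound passage times appears in [18].

*Step 1: the potential.* Let $v\ne1$ be a vertex at which the constant in (1) is attained. For $U\ni v$ define
$$\Phi(U)=\max\Big\{h(1)-\tfrac1s\|\nabla h\|_s^s:\ h|_U=0\Big\}.$$
This function decreases as $U$ grows and vanishes when $1\in U$. Optimizing the scale of $h$ gives
$$\Phi_0:=\Phi(\{v\})=(1-1/s)R_q^{s/(s-1)}.\tag{11}$$

Suppose $1\notin U$, and let $h$ be a maximizer. Replacing $h$ by $|h|$, we may assume $h\ge0$. With $\psi(x)=|x|^{s-1}\operatorname{sgn}x$, the optimality conditions are
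$$\sum_{i\sim j}\psi(h(j)-h(i))=\mathbf 1\{j=1\},\qquad j\notin U.\tag{12}$$
Let $\partial U$ be the set of links $(j,i)$ with $j\notin U$ and $i\in U$. Summing (12) over $j\notin U$ gives
$$\sum_{(j,i)\in\partial U}h(j)^{s-1}=1.\tag{13}$$

Each term in (12) is at most $h(j)^{s-1}$, and their sum is nonnegative. So $h(i)\le(1+\Delta^{1/(s-1)})h(j)$ for every neighbor $i$ of $j\notin U$. At $j=1$ we also get $1\le\Delta h(1)^{s-1}$, that is, $h(1)\le\Delta h(1)^s$.

For $S\subset\mathcal N\setminus U$, setting $h$ to zero on $S$ gives a competitor for $\Phi(U\cup S)$. By the last two bounds,
$$\Phi(U)-\Phi(U\cup S)\le C\sum_{j\in S}h(j)^s.\tag{14}$$

*Step 2: one time step.* Take $L$ and $\theta^\pm$ from Lemma 1. Let $B$ be a uniform sign, and run the protocol on $\theta^B$. Let $\mathcal F_t(U)$ consist of the seed, the link sets before $t$, and the messages received in $U$ before $t$. Include $B$ if $1\in U$. Then $\mathcal F_t(U)$ determines $\widehat\theta^j_t$ for all $j\in U$. Put $I_t(U)=I(B;\mathcal F_t(U))$.

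Fix $t_0\le t<t_1$ and $U\ni v$ with $1\notin U$, and let $h$ be as in Step 1. For $j\notin U$ choose
$$\kappa_j=L\big(\Phi_0/h(j)^s\big)^{1/q},\qquad\eta_j=\min(1,2\kappa_j^2/\sigma^2),\qquad\epsilon_j=(5L)^q\kappa_j^{2-q}/\sigma^2.$$
If $h(j)=0$, take $\eta_j=1$ and $\epsilon_j=0$. In both cases,
$$\frac{\eta_jh(j)^s}{\Phi_0}+\epsilon_j\le\frac{CL^2}{\sigma^2}\,\frac{h(j)^{s-1}}{\Phi_0^{1-1/s}}.\tag{15}$$

Condition on $\mathcal E_t$, which is independent of $B$ and the past. Messages sent within $U$ add no information about $B$. Apply (10) successively to the active links of $\partial U$, with $X=\widehat\theta^j_t-\theta_{t_0}$ and all other retained variables included in $Z$. This is valid by (9) and the independence of the link noises. Averaging over $\mathcal E_t$ gives
$$I_{t+1}(U)\le\mathbb E\,I_t(U\cup S)+p\sum_{(j,i)\in\partial U}\epsilon_j.\tag{16}$$
Here $S$ is the set of senders of a random subset of $\partial U$ that contains $(j,i)$ with probability $p\eta_j$.

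*Step 3: iteration.* Define
$$G_t=\max_{U\ni v}\Big\{I_t(U)+\frac{\Phi(U)}{\Phi_0}\ln2\Big\}.$$
Sets containing sensor 1 always give the value $\ln2$. For all other sets $I_{t_0}(U)=0$, so $G_{t_0}=\ln2$.

In (16), bound $I_t(U\cup S)$ by $G_t-\Phi(U\cup S)\ln2/\Phi_0$. Then (14), (15), (13), and (11) yield
$$G_{t+1}\le G_t+\frac{CpL^2}{\sigma^2R_q}.$$
Consequently,
$$I_{t_1}(\{v\})\le G_{t_1}-\ln2\le\frac{CpHL^2}{\sigma^2R_q}.$$

By Chebyshev's inequality, the sign of $\widehat\theta^v_{t_1}-\theta_{t_0}$ differs from $B$ with probability at most $(L/(\delta H))^2\le1/16$. Fano's inequality gives $I_{t_1}(\{v\})\ge0.4$. Since $H\le5L/\delta$ and $L>L_q$ is arbitrary, (6) follows. □

### C. Lower Bound in Theorem 2

We run two copies of the network and exchange their messages across a random cut. The argument adapts cluster swapping [19] and the second-moment method for random coverings [20, Ch. 11].

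*Step 1: two runs.* Use Lemma 1 with $q=2$, and run the protocol on $\theta^+$ and on $\theta^-$. The runs share the seed, all link sets, and the noise before $t_0$. Their later noises are independent. Let $P$ be the joint law of the shared data and the pairs of messages at times $t_0,\dots,t_1-1$. All estimates up to $t_1$ are functions of these data, and $\mathbb E$ refers to $P$.

Put $d^j_t=\widehat\theta^{j,+}_t-\widehat\theta^{j,-}_t$ and $\mathcal A=\{d^v_{t_1}\le0\}$, where $v$ and $h$ are as in (2). Lemma 1 gives $\|d^v_{t_1}-2\delta H\|_2\le2L$. Hence
$$P(\mathcal A)\le1/16,\qquad\|d^j_t\|_2\le10L\quad(t_0\le t<t_1).\tag{17}$$

*Step 2: crossing a cut.* For $x\in(0,1)$, the set $U_x=\{i:h(i)<x\}$ contains $v$ but not 1. Let $\mathcal C_x$ be the set of links with exactly one end in $U_x$. Interchange the two messages in every pair received in $U_x$, and let $P_x$ be the image of $P$ under this map.

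Sensors in $U_x$ are uninformed, so the map interchanges their two estimates. It changes the sign of $d^v_{t_1}$ and preserves every $|d^j_t|$.

Under $P$, given the shared data and the past, the pairs on active links $(j,i)$ are independent Gaussians with covariance $\sigma^2I_2$ and mean $(\widehat\theta^{j,+}_t,\widehat\theta^{j,-}_t)$. The same holds under $P_x$, except that the mean is reversed on $\mathcal C_x$. Indeed, on such a link the map interchanges either the sender's estimates or the received pair, but not both. Reversal shifts the mean by $(-d^j_t,d^j_t)$.

*Step 3: stopping.* Define
$$W_x(t)=\frac1{\sigma^2}\sum_{r=t_0}^t\ \sum_{(j,i)\in\mathcal C_x\cap\mathcal E_r}\frac{(d^j_r)^2}{\lambda(|h(i)-h(j)|)},\qquad W_x=W_x(t_1-1).$$
The value $W_x(t)$ is known before the messages at time $t$ are generated. Let $Q_x$ be the law that reverses the means on $\mathcal C_x$ only at times when $W_x(t)\le1/4$.

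The laws $Q_x$ and $P_x$ agree on $\{W_x\le1/4\}$, and the interchange preserves $W_x$. Therefore
$$Q_x(\mathcal A)\ge P(d^v_{t_1}\ge0,\ W_x\le1/4)\ge\tfrac{15}{16}-4\,\mathbb EW_x.\tag{18}$$

*Step 4: second moment.* Let $g_t$ be the vector of noises divided by $\sigma$, and let $m^x_t$ be the predictable mean shift under $Q_x$, also divided by $\sigma$. Then
$$Z_x=\frac{dQ_x}{dP}=\exp\sum_t\Big(\langle m^x_t,g_t\rangle-\tfrac12|m^x_t|^2\Big).$$
A link in $\mathcal C_x\cap\mathcal C_y$ has $|h(i)-h(j)|\ge|x-y|$. For $x\ne y$, the stopping rule thus gives the pathwise bound
$$\sum_t\langle m^x_t,m^y_t\rangle\le\tfrac12\lambda(|x-y|).$$
The product $Z_xZ_y$ equals $\exp\sum_t\langle m^x_t,m^y_t\rangle$ times the likelihood ratio for the shift $m^x+m^y$, which has mean one. For $\bar Z=\int_0^1Z_x\,dx$ we obtain
$$\mathbb E\bar Z^2\le\exp(\tfrac12)\int_0^1\!\!\int_0^1\frac{dx\,dy}{|x-y|^{1/2}}=\tfrac83\exp(\tfrac12)<2.1^2.$$

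By the Cauchy–Schwarz inequality, $\int_0^1Q_x(\mathcal A)\,dx=\mathbb E\bar Z\mathbf 1_{\mathcal A}\le2.1/4$. Integrate (18) over $x$. Each of the two links of an edge $e$ lies in $\mathcal C_x$ for a set of $x$ of length $|\nabla_eh|$, and $\mathcal E_t$ is independent of $d^j_t$. With (17), this gives
$$\frac1{10}\le\int_0^1\mathbb EW_x\,dx\le\frac{2pH(10L)^2}{\sigma^2}\sum_e\frac{|\nabla_eh|}{\lambda(|\nabla_eh|)}.$$
Since $H\le5L/\delta$, we conclude that $K_2\ge10^{-4}R_{\log}$.

On a tree, take $h$ linear along a longest path from the root and constant on the branches attached to it. The sum in (2) equals $1/(1+\ln D)$, which proves the left side of (8). □

### D. Accuracy of the Algorithm

*Lemma 3:* Under Assumptions 1–5, a random schedule of level $\Lambda$ gives $K_q\le C\Lambda$.

*Proof.* The choice of $T$ gives $\sigma^2/(pT)\le\rho^2/\Lambda$. Assumption 5 gives $pT\ge(p\sigma/\delta)^{2/3}\ge n^{2C_0/3}$. In particular, $T\ge10$, $\lfloor\tau_jT\rfloor\ge\tau_jT/2$, and $\rho^3\le8\delta\sigma^2\Lambda/p$. It suffices to bound the error by $C\rho$.

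*Step 1: one hop.* Condition on the seed and all link sets, and denote the conditional $L^q$ norm by $\|\cdot\|'$. Suppose a child $i$ of $j$ updates in epoch $m$. Let $\zeta_l,\zeta'_l$ be the noises in the averages $Y_l,Y'_l$ used in (5). They are independent centered Gaussians with variances at most $2\rho^2/\Lambda$ and $4\rho^2/(\Lambda\tau_j)$. Hence each $\xi_l=(\zeta'_l-\zeta_l)/A_j$ has variance at most $2\rho^2/b_j$. So does the mean $\bar\zeta$ of the $b_j$ variables $\zeta_l$.

Rounding is monotone and commutes with lattice translations. Thus $u_l=z^j_l-z^j_{l-1}+[\xi_l]$, and telescoping in (5) gives
$$|z^i_m-z^j_m|\le|[\bar\zeta]|+\sum_{l=m-b_j+1}^m|[\xi_l]|.$$
For a centered Gaussian $\xi$ of variance at most $2\rho^2/b_j$, we have $|[\xi]|\le2|\xi|\mathbf 1\{|\xi|\ge\rho/2\}$ and $\Pr(|\xi|\ge\rho/2)\le2\exp(-b_j/16)$. The Cauchy–Schwarz inequality gives $\|[\xi]\|_q\le C\rho\exp(-b_j/(32q))$. Therefore
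$$\|z^i_m-z^j_m\|'\le C\rho(b_j+1)\exp\Big(-\frac{b_j}{32q}\Big)\le C\rho\tau_j.\tag{19}$$

*Step 2: skipped updates.* Call an epoch *complete* if no sensor skips its update, and count epoch 0 as complete. Let $\nu_m$ be $m$ minus the index of the last complete epoch up to $m$. Let $a_i\le1$ be the sum of $\tau_j$ over the strict ancestors of $i$. Induction on $m$ and on depth gives
$$\|z^i_m-z^1_m\|'\le C\rho a_i+4\rho\nu_m.\tag{20}$$
Indeed, if $i$ updates, use (19). If it skips, then $\nu_m=\nu_{m-1}+1$ and $|z^1_m-z^1_{m-1}|\le4\rho$.

Now condition only on the seed. Put $\bar b=\lceil64q(1+5\ln n)\rceil$, so that $b_j\le\bar b$. By the Chernoff bound, an epoch $m\ge\bar b$ is incomplete with probability at most
$$2n\bar b\exp(-pTn^{-5}/16)\le\exp(-\bar b),$$
provided $C_0$ is large. These events are independent for epochs spaced $\bar b$ apart.

For $m\ge\bar b$ and $1\le r\le m$, the event $\nu_m\ge r$ requires $\max(1,\lfloor r/\bar b\rfloor)$ such epochs to be incomplete. Its probability is at most $\exp(-r/2)$. By (20), given the seed, $\|z^i_m-z^1_m\|_q\le C\rho$ for all $m\ge\bar b$.

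*Step 3: overshoot.* For large $t$, (4) now shows that the $L^q$ error of sensor $j$, given the seed, is at most $C\rho$ outside its slot and $C\rho(1+A_j)$ inside it. Given the schedule, the uniform offset places $t$ in the slot with probability at most $\tau_j$. Counting $\tau_jA_j^q$ as zero for leaves, we get
$$\mathbb E|\widehat\theta^j_t-\theta_t|^q\le C\rho^q\big(1+\mathbb E\,\tau_jA_j^q\big).$$
Finally, $\tau_jA_j^q\le C\Lambda^{-s}\tau_j^{1-s}\lambda(\tau_j)^s$. The right side is $C\Lambda^{-s}$ times the load of an edge at $j$, so its expectation is at most $C\Delta$. □

### E. Upper Bounds in Theorems 1 and 2

For $q=2$, a breadth-first tree with all durations equal to $1/D$ has level $1+\ln D$. By Lemma 3, this completes the proof of Theorem 2.

For (7) we construct a random schedule of level $CR_q\ln^2n$. We use separated sets as in [21] and duality for distributions on trees as in [22].

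Fix a probability vector $(\pi_e)$ on $\mathcal E$ and give the edges lengths $\ell_e=(\pi_e+1/|\mathcal E|)^{1/s}$. Then $\sum_e\ell_e^s=2$ and $1/|\mathcal E|\le\ell_e\le2$. Put $J=\lceil\log_2(2n|\mathcal E|)\rceil\le2n$ and $r_l=2n\,2^{-l}$ for $0\le l\le J$. Let $V_l$ be a maximal set that contains 1 and has pairwise $\ell$-distances at least $r_l$. Then $V_0=\{1\}$ and $V_J=\mathcal N$.

For $x\in V_l\setminus\{1\}$, the functions $h_x=(r_l/2-\operatorname{dist}_\ell(x,\cdot))_+$ vanish at 1 and have disjoint supports. Along an edge $e$ at most two of them change, each by at most $\ell_e$. By (1),
$$(|V_l|-1)\Big(\frac{r_l}{2R_q}\Big)^s\le\sum_x\|\nabla h_x\|_s^s\le4.\tag{21}$$

For $l\ge1$, join each $x\in V_l\setminus\{1\}$ to $V_{l-1}$ by a path of length below $2r_l$. Offer each edge of this path the duration $\ell_e/(2Jr_l)$. The path has total duration at most $1/J$, and along it
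$$\sum_e\pi_e\tau_e^{1-s}\le(2Jr_l)^{s-1}\sum_e\ell_e\le J^{s-1}(2r_l)^s.$$

Give each edge that was used its smallest offered duration, and take a shortest-path tree from 1 with respect to these durations. Every vertex is joined to the root by at most $J$ of the paths. All durations are at least $1/(2Jn|\mathcal E|)\ge n^{-5}$. We have thus obtained a schedule, and (21) gives
$$\sum_{e\in\text{tree}}\pi_e\tau_e^{1-s}\le4(4JR_q)^s.$$

The vectors $(\tau_e^{1-s}\mathbf 1\{e\in\text{tree}\})_e$ of all schedules form a compact set, and $\pi$ was arbitrary. By the minimax theorem, some finite mixture of them has every coordinate at most $4(4JR_q)^s$. Since $\lambda(\tau_e)\le1+5\ln n$ and $R_q\ge1/\Delta$, this mixture has level $CR_q\ln^2n\ge1$. Lemma 3 gives (7). □

### F. Proof of Theorem 3

*Lower bounds.* Let $r(i)$ be the hop distance from sensor 1. In all cases $R_q\ge1/(2k)$. The test function $h=r$ gives $R_q\ge cN^{1-k/s}$.

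For $s=k$, take $h=\ln(1+r)$. At most $C(m+1)^{k-1}$ edges join distances $m$ and $m+1$, and their gradients are at most $1/(m+1)$. Hence $\|\nabla h\|_k^k\le C\ln N$ and $R_q\ge c(\ln N)^{1-1/k}$.

For $k=1$ and $q=2$, the function $h=1-2r/N$ in (2) gives $R_{\log}\ge(1+\ln(N/2))/2$. Theorems 1 and 2 now give all the lower bounds.

*Upper bounds.* Write $N=2^J$ and choose a uniform vertex $o$. For $0\le l\le J$, let $V_l$ be the set of vertices congruent to $o$ modulo $2^l$ in every coordinate. For $l<J$, say that an edge has *scale* $l$ if it lies on an axis-parallel line through $V_l$. This has probability $2^{-l(k-1)}$. Each point of $V_l$ is joined to $V_{l+1}$ by at most $k2^l$ edges of scale $l$.

Choose $\gamma_l\ge1/(2J^2)$ with $\sum_{l<J}\gamma_l\le1$. Offer the edges of scale $l$ the duration $\tau_l=\gamma_l/(2k2^l)\ge n^{-5}$, and give each edge its smallest offer. Every vertex is then within duration $1/2$ of $o$, hence within duration 1 of sensor 1. A shortest-path tree is therefore a schedule. The expected load of any edge is at most
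$$C\sum_{l<J}2^{l(s-k)}\gamma_l^{1-s}\lambda(\tau_l)^s.\tag{22}$$

- If $s<k$, take $\gamma_l=1/(2(l+1)^2)$. Then $\lambda(\tau_l)\le C(l+1)$, and (22) is bounded.
- If $s=k$, take $\gamma_l=1/J$. Then (22) is at most $CJ^{2s}$.
- If $s>k$, take $\gamma_l=1/(2(J-l)^2)$. Then (22) is at most $CN^{s-k}\ln^sN$.

Lemma 3 gives the first, third, and fourth upper bounds in the table. The second follows from Theorem 2. □
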